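# Calibrating Off-Policy Learning under Sample Selection Bias Takes √d Target Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from a biased sample can be given a guarantee on the target population if the strength of the selection bias is known. Hatt, Tschernutter and Feuerriegel prove such a guarantee and suggest calibrating its sensitivity parameter from one covariate measured in the target population. We determine how many of the $d$ covariates must be measured. We consider logistic policies, single-index outcome functions and independent training covariates. In the worst case, every valid guarantee based on the target law of $k\le d/2$ covariates exceeds the guarantee with the true parameter by order $\min\{1,\sqrt d/k\}$, and this order is attained. For $k=o(\sqrt d)$, no method improves on the trivial bound. The matching method extrapolates from a random set of covariates and certifies its own error, whatever the size of the selection bias. With $m$ target individuals and $k\le d^{0.9}$, the excess can be made to vanish if and only if $k/\sqrt d\to\infty$ and $\log m/\log d\to\infty$.

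## 1 Introduction

Treatment policies are often learned on one population and deployed on another. Hatt et al. [9] address this by bounding the odds-ratio of selection into the training data by a parameter $\Gamma$ and minimizing the worst-case policy value. Their Theorem 1 shows that this value bounds the policy value on the target population, provided that $\Gamma$ is large enough.

The difficulty is that $\Gamma$ is unknown, and the training data carry no information about it. Section 3.4 of [9] therefore proposes to measure one covariate in the target population and to use its largest odds-ratio as $\Gamma$. No guarantee is claimed for this rule. If some rule of this kind were valid, the main hypothesis of the generalization bound could be replaced by a few measurements. We ask how few.

In this paper, we show that the threshold is $\sqrt d$ out of $d$ covariates. The maximum odds-ratio can give a false guarantee even when it is computed jointly from 99% of the covariates. Every valid method loses order $\sqrt d/k$ with $k$ covariates, and is vacuous in the worst case for $k=o(\sqrt d)$. We then construct a method that matches this lower bound up to a constant. It recovers the value of a nonlinear policy even when the measured covariates explain a vanishing fraction of the variance of the policy's index. Finally, we show that for every fixed accuracy, $O(\sqrt d)$ covariates and polynomially many target individuals suffice, and that the degree of this polynomial is of optimal order.

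## 2 Preliminaries

This section fixes the model, defines the price of calibration, and reviews earlier work.

### 2.1 Setup

Consider covariates $X\in[-1,1]^d$, a binary treatment, and an outcome in $[0,1]$, where lower is better. Let $P$ be the law of $X$ in the target population. Let $Q$ be its law in the training data, that is, given the selection event $S=1$.

We make the usual identification assumptions and let selection depend on $X$ only, which is the most favorable case for calibration from covariates. The outcome functions $\mu_0,\mu_1$ are then common to both populations. A policy $\pi:[-1,1]^d\to[0,1]$ has target value
$$V_P(\pi)=\mathbb E_P[\psi(X)],\qquad \psi=\pi\mu_1+(1-\pi)\mu_0 .$$

Write $p=\Pr(S=1)$ and $R=\mathrm dP/\mathrm dQ=p/\Pr(S=1\mid X)$. The odds-ratio bound of [9] is
$$\Gamma^{-1}\le \frac{R-p}{1-p}\le\Gamma. \tag{1}$$
It confines $R$ to an interval $[l,u]$ with $\kappa=u/l\le\Gamma^2$. With unlimited training data, the worst-case policy value of the direct method is
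$$\overline V(\pi;\kappa)=\sup_{1\le W\le\kappa}\frac{\mathbb E_Q[W\psi]}{\mathbb E_Q[W]} .$$
Put $\kappa(P)=\operatorname{ess\,sup}R/\operatorname{ess\,inf}R$. The generalization bound of [9] becomes
$$V_P(\pi)\le\overline V(\pi;\kappa)\quad\text{whenever }\kappa\ge\kappa(P). \tag{2}$$

**Assumption 1.** The law $Q$ is a product measure. The policy is logistic, $\pi(x)=\sigma(\theta_0+\theta^\top x)$, and $\mu_t(x)=f_t(\beta_t^\top x)$. The functions $f_t:\mathbb R\to[0,1]$ are 1-Lipschitz, and $\theta,\beta_0,\beta_1$ have Euclidean norm at most one.

An *instance* is a tuple $(Q,\pi,\mu_0,\mu_1)$ that satisfies Assumption 1. We treat it as known. The target covariates may be arbitrarily dependent.

### 2.2 Problem Formulation

A *$(k,m)$-procedure* chooses at most $k$ covariates, possibly randomly and adaptively. It observes these covariates for the same $m\ge2$ independent target individuals and outputs a number $\hat U$. For $m=\infty$, it observes their joint target law. We write $K$ for the chosen set and $P_K,Q_K$ for the laws of $X_K$.

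Fix $\delta\in(0,1/4]$ and $\bar\kappa\ge1$. Constants $c,C>0$, and those hidden by $\asymp$, depend only on these two numbers.

**Definition 1.** (Minimax slack.) A procedure is *valid* if
$$\Pr\big(V_P(\pi)\le\hat U\big)\ge1-\delta\quad\text{whenever }\kappa(P)<\infty .$$
It has *slack* $\varepsilon$ if
$$\Pr\big(\hat U\le\overline V(\pi;\kappa(P))+\varepsilon\big)\ge1-\delta\quad\text{whenever }\kappa(P)\le\bar\kappa .$$
Let $\varepsilon^*(d,k,m)$ be the infimum of all $\varepsilon$ such that every instance admits a valid $(k,m)$-procedure with slack $\varepsilon$.

Thus $\varepsilon^*$ is the price of removing the hypothesis from (2). Any calibration of $\Gamma$, combined with any of the three scores in [9], defines a procedure. The output $\hat U=1$ shows that $\varepsilon^*\le1$.

### 2.3 Related Work

**Off-policy learning under selection bias.** Bounded selection weights were used by Aronow and Lee [2] and underlie the learning methods of [9, 16, 19]. Their guarantees assume that the sensitivity parameter is correct. In practice it is benchmarked against observed covariates [7, 12, 14, 19], which requires a judgment that the unobserved variables are no worse.

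**Partially observed target populations.** Egami and Hartman [6] look for a subset of covariates that suffices for generalization. Colnet et al. [3] derive the bias due to missing covariates in a Gaussian model with a linear treatment effect. Treating the observed covariates as a random subset goes back to Altonji et al. [1], and Diegert et al. [5] use this idea to compare sensitivity parameters in linear regression. We know of no earlier minimax result for the number of target covariates.

**Populations of parameters.** The closest upper bounds are those of Tian et al. [20] and Vinayak et al. [21]. They recover a distribution of coin biases to accuracy $1/k$ from $k$ tosses per coin, using polynomial approximation as we do. In our setting, their model corresponds to a fresh random set of covariates for each individual, so that all $d$ covariates get measured. We use one set for everybody. The error from choosing this set does not average out over individuals, and controlling it is the main difficulty.

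**Testable learning.** Checking low-degree moments and then bounding a loss by polynomials is an idea from learning under untrusted distribution shift [8, 15]. These methods observe all target covariates. We borrow the idea and show that the check can be run on a small random subset.

## 3 Lower Bounds for Calibrating the Uncertainty Set

We first examine the maximum odds-ratio (Section 3.1). We then bound the number of covariates (Section 3.2) and of individuals (Section 3.3) that any procedure needs. All examples use uniform binary training covariates. They apply to every policy, so the bounds also hold for procedures that choose the policy.

### 3.1 Failure of the Maximum Odds-Ratio

Let $\Gamma_K$ be the smallest $\Gamma$ for which (1) holds with $R_K=\mathrm dP_K/\mathrm dQ_K$ in place of $R$. This is the rule of [9], extended to several covariates and given the true $p$.

**Proposition 1.** Let $k\le d-10$. There are an instance and a selection mechanism satisfying (1) with $\Gamma=4$ such that every $K$ with $|K|\le k$ has $\Gamma_K\le1.04$ and
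$$V_P(\pi)\ge\overline V(\pi;\Gamma_K^2)+\tfrac1{40}\sqrt{1-k/d}.$$

The proof is in Appendix A.1. The error of this rule can therefore vanish only if $k/d\to1$.

### 3.2 Lower Bound on the Number of Covariates

**Theorem 1.** (Covariate lower bound.) The following hold for every $m\le\infty$.

1. If $k\le d/2$, then $\varepsilon^*(d,k,m)\ge\frac1{240}\min\{1,\sqrt d/k\}$.
2. If $k=o(\sqrt d)$, then $\varepsilon^*(d,k,m)\to1$. This remains true if the procedure is also given all $d$ one-dimensional marginals of $P$.
3. If $K$ must be fixed in advance, the minimax slack tends to $1$ whenever $(d-k)/\sqrt d\to\infty$.

The proof is in Appendix A.2. It hides a block of about $d/k$ shifted covariates, which moves an index by about $\sqrt d/k$. The loss occurs at $P=Q$, where there is no selection bias at all. Part 3 shows that a fixed list of covariates, such as age and sex, cannot replace a random choice.

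### 3.3 Lower Bound on the Target Sample Size

**Theorem 2.** (Sample size lower bound.) If $k\le d/2$, then
$$\varepsilon^*(d,k,m)\ge c\,\min\Big\{1,\sqrt{\tfrac{\log(d/k)}{\log m}}\Big\}.$$

Appendix A.3 proves this by moment matching, a standard technique that is also used in [21].

## 4 Attaining the Lower Bounds

We construct an estimator of the target value (Section 4.1) and show that its error can be bounded from the measured covariates (Section 4.2). This yields upper bounds on the slack (Section 4.3) and a method for learning policies (Section 4.4).

### 4.1 Extrapolating from a Random Set of Covariates

Write $Z=(\theta^\top X,\beta_0^\top X,\beta_1^\top X)=\sum_iw_iX_i$ with $w_i\in\mathbb R^3$. Then $\psi(X)=h(Z)$, where $h$ is 1-Lipschitz in each coordinate. We discard covariates with $w_i=0$ and set
$$L=\sum_i\|w_i\|_1\le3\sqrt d,\qquad \lambda=\frac k{16L},\qquad \rho_i=\min\{1,8\lambda\|w_i\|_1\}.$$
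Each $i$ enters $K$ independently with probability $\rho_i$, and $\xi_i=\mathbf 1\{i\in K\}$. The mean and variance of $|K|$ are at most $k/2$, so $\Pr(|K|>k)\le2/k$.

Estimating $Z$ for each individual fails, because for equal weights its Horvitz–Thompson estimate [11] has variance of order $d/k$. We instead apply this weighting to each factor of $e^{\langle s,Z\rangle}$. A related expansion over random subsets appears in [13]. For $s\in\mathbb C^3$ with $\|s\|_\infty\le\lambda$, let
$$c_i(s)=\frac1{\mathbb E_Q[e^{-\langle s,w_i\rangle X_i}]},\qquad G_K(s,x)=\prod_i\Big[c_i(s)+\frac{\xi_i}{\rho_i}\big(e^{\langle s,w_i\rangle x_i}-c_i(s)\big)\Big].$$
If $\rho_i=1$, the factor is simply $e^{\langle s,w_i\rangle x_i}$. The function $G_K$ depends on $x$ only through $x_K$.

Call $g:\mathbb R^3\to\mathbb R$ *admissible* if it is a polynomial, or a trigonometric polynomial whose frequencies $\nu$ satisfy $\|\nu\|_\infty<\lambda$. Define $g_K(x)$ by expanding $G_K(s,x)$ in powers of $s$ and replacing each $s^\alpha$ by $\partial^\alpha g(0)$. Our estimator of $\mathbb E_P[g(Z)]$ is $\mathbb E_P[g_K]$, which is determined by $P_K$.

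We choose $g$ by a classical construction, recalled in Appendix A.6. For each $A>0$, there is a real trigonometric polynomial $g$ with frequencies $\|\nu\|_\infty\le A$ such that
$$|g-h|\le C_0/A\ \text{ on }[-L,L]^3,\qquad |\partial^\alpha g|\le A^{|\alpha|-1}\ \text{ on }\mathbb R^3\text{ for all }\alpha\ne0. \tag{3}$$
Here $C_0$ is an absolute constant.

### 4.2 Certifying the Extrapolation Error

The error of the estimator depends on unmeasured covariates. We need an observable quantity that is unlikely to understate it. Define features in $L^2([-1,1],\mathrm dt/2)$ and their tensor products by
$$\Phi_i(x_i)(t)=\mathbf 1\{x_i>t\}-Q(X_i>t),\qquad \Psi_{K,r}(x)=\bigoplus_{I\subseteq K,\,|I|\le r}\ \bigotimes_{i\in I}\Phi_i(x_i),$$
where the empty product is $1$. For $q\ge2$, let
$$\Lambda_{r,q}(K)=\sup_{\|f\|\le1}\big\|\langle f,\Psi_{K,r}(X)\rangle\big\|_{L^q(P)}^2 .$$
This quantity is determined by $P_K$. Let $\overline\Lambda_{r,q}=\mathbb E[\Lambda_{r,q}(K')]$, where $K'$ contains each $i$ independently with probability $\rho_i/2$. Finally, let $u_K=\operatorname{ess\,sup}R_K$, so that $u_K\le\min\{\Gamma_K,\kappa(P)\}$.

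**Lemma 1.** (Reverse Markov inequality.) For every law $P$ on $[-1,1]^d$ and every $\gamma\in(0,1)$,
$$\Pr\big(\Lambda_{r,q}(K)\le\gamma\overline\Lambda_{r,q}\big)\le\gamma. \tag{4}$$
If $P\ll Q$, then also
$$\Lambda_{r,q}(K)\le u_K^{2/q}(q-1)^r. \tag{5}$$

The proof is in Appendix A.4. Its key step is that one more covariate can at most double $\Lambda_{r,q}$. As a result, a single draw of $K$ bounds an average over all subsets. This average controls the error of the estimator.

**Lemma 2.** (Extrapolation error.) Let $P$ be any law on $[-1,1]^d$, let $g$ be admissible, and let $q_r\ge2$ have conjugate exponents $q_r'$. Then
$$\Big(\mathbb E_K\big(\mathbb E_P[g_K]-\mathbb E_P[g(Z)]\big)^2\Big)^{1/2}\le\sum_{r\ge1}\Big(\frac3\lambda\Big)^r\,\overline\Lambda_{r,q_r}^{1/2}\,\max_{|\alpha|=r}\|\partial^\alpha g(Z)\|_{L^{q_r'}(P)} .$$

The proof is in Appendix A.5.

### 4.3 Theoretical Guarantees for Calibration

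The two lemmas lead to Algorithm 1, in which $C_1=96(2+C_0)$.

> **Algorithm 1: Certified extrapolation**
>
> **Input:** instance, budget $k$, error level $\gamma$.
>
> 1. Draw $K$. If $|K|>k$, return $\hat U=1$.
> 2. Obtain $P_K$ and compute $u_K$.
> 3. Take $g$ from (3) with $A=\lambda/6$, and set $\hat V=\mathbb E_P[g_K]$.
> 4. Return $\hat U=\hat V+C_1\sqrt{u_K}\,L/(\gamma k)$.

**Theorem 3.** (Minimax slack for a known target law.) For every $P\ll Q$, with probability at least $1-\gamma$,
$$|\hat V-V_P(\pi)|\le\frac{C_1\sqrt{u_K}}{\gamma}\cdot\frac Lk .$$
Consequently, for $k\le d/2$,
$$\varepsilon^*(d,k,\infty)\asymp\min\{1,\sqrt d/k\}.$$

The proof is in Appendix A.6. Since $u_K\le\Gamma_K$, this gives the statistic of [9] a rigorous use. By Proposition 1 it does not bound the selection bias, but for a random $K$ it bounds the error that remains after extrapolation.

For finite samples, we replace $g$ by a polynomial of low degree and check the quantities $\Lambda_{r,q}$ under the empirical law.

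**Theorem 4.** (Finite target samples.) For all $k$ and $m$,
$$\varepsilon^*(d,k,m)\le C\left[\Big(\frac{\sqrt d}k\Big)^{1/2}+\Big(\frac{\log(k+1)}{\log m}\Big)^{1/2}\right].$$
Consequently, if $d\to\infty$ and $k\le d^{0.9}$, then $\varepsilon^*\to0$ if and only if $k/\sqrt d\to\infty$ and $\log m/\log d\to\infty$. If also $k\ge\sqrt d\,\log m/\log d$, then
$$\varepsilon^*(d,k,m)\asymp\min\Big\{1,\sqrt{\log d/\log m}\Big\}.$$

The proof is in Appendix A.7. For a fixed small slack $\varepsilon$ and large $d$, it thus suffices to measure $O(\sqrt d/\varepsilon^2)$ covariates on $d^{O(1/\varepsilon^2)}$ individuals. By Theorem 2, the order of this exponent cannot be improved for any $k\le d^{0.9}$.

### 4.4 Learning Policies without Knowing $\Gamma$

A bisection along the minimax policies of [9] recovers the guarantee that would be available if $\Gamma$ were known.

**Corollary 1.** Let $\Pi$ be a class of policies as in Assumption 1, and let $\varepsilon\in(0,1/2)$. Using the target law of at most $C\sqrt d\,\varepsilon^{-1}\log^2(1/\varepsilon)$ covariates, one can find $\hat\pi\in\Pi$ and $\hat U$ such that $V_P(\hat\pi)\le\hat U$ with probability at least $1-\delta$, for every $P\ll Q$. If $\kappa(P)\le\bar\kappa$, then with probability at least $1-\delta$,
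$$\hat U\le\inf_{\pi\in\Pi}\overline V(\pi;\kappa(P))+3\varepsilon .$$

The proof is in Appendix A.8.

## 5 Conclusion

Under Assumption 1, the hypothesis of a well-specified uncertainty set can be removed at vanishing cost exactly when the number of measured target covariates grows faster than $\sqrt d$. Reaching this threshold requires a random choice of covariates, and the maximum odds-ratio alone does not reach it.

Some questions remain open. Independence of the training covariates is used only in (5) and in one moment bound in Appendix A.7. Theorem 3 therefore gives a valid interval for every $Q$ if $u_K$ is replaced by $\Lambda_{d,2}(K)$, but we do not know the optimal slack under strong dependence. For finite $m$ and $k$ close to $\sqrt d$, our bounds leave a gap between $\sqrt d/k$ and its square root. We have also treated the training distribution as known and have not addressed computation.

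## References

[1] J. Altonji, T. Elder, C. Taber. Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 2005.

[2] P. Aronow, D. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 2013.

[3] B. Colnet, J. Josse, G. Varoquaux, E. Scornet. Causal effect on a target population: A sensitivity analysis to handle missing covariates. *Journal of Causal Inference*, 2022.

[4] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[5] P. Diegert, M. Masten, A. Poirier. An axiomatic approach to comparing sensitivity parameters. arXiv:2504.21106.

[6] N. Egami, E. Hartman. Covariate selection for generalizing experimental results. arXiv:1909.02669.

[7] S. Ek, D. Zachariah. Externally valid policy evaluation combining trial and observational data. arXiv:2310.14763.

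[8] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.

[9] T. Hatt, D. Tschernutter, S. Feuerriegel. Generalizing off-policy learning under sample selection bias. arXiv:2112.01387.

[10] R. Holley. Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 1974.

[11] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[12] J. Hsu, D. Small. Calibrating sensitivity analyses to observed covariates in observational studies. *Biometrics*, 2013.

[13] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

[14] N. Kallus, A. Zhou. Confounding-robust policy improvement. arXiv:1805.08593.

[15] A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. *COLT*, 2024.

[16] L. Lei, R. Sahoo, S. Wager. Policy learning under biased sample selection. arXiv:2304.11735.

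[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.

[19] R. Sahoo, L. Lei, S. Wager. Learning from a biased sample. arXiv:2209.01754.

[20] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[21] R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A Mathematical Appendix

In Appendices A.1–A.3, $Q$ is uniform on $\{-1,1\}^d$. We write $N_I=d^{-1/2}\sum_{i\in I}X_i$ and $N=N_{\{1,\dots,d\}}$. We take $\mu_0=\mu_1=\psi$, where $\psi$ is a 1-Lipschitz function of $N$ with values in $[0,1]$, and we drop $\pi$ from the notation.

We use two elementary facts. First, $\overline V(\pi;1)=V_Q$ and $\delta\le1/4$. So if a procedure run on $P=Q$ gives $\hat U\ge v$ with probability at least $1/2$, its slack is at least $v-V_Q$.

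Second, $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Hence, if $\omega^2\ge6$ and $0<2\omega/\sqrt d\le\pi/2$,
$$\mathbb E_Q[\sin^2(\omega N)]=\tfrac12\big(1-\cos^d(2\omega/\sqrt d)\big)\ge0.49. \tag{6}$$

### A.1 Proof of Proposition 1

Let $\omega=\sqrt{6/(1-k/d)}$. Since $d-k\ge10$, we have $2\omega/\sqrt d\le\pi/2$. Set
$$R=1+\tfrac12\sin(\omega N),\qquad \psi=\tfrac12+\tfrac1{2\omega}\sin(\omega N),\qquad p=\tfrac13 .$$
By symmetry $\mathbb E_Q[R]=1$, and $p/R\le2/3$ is a selection probability. The odds-ratio in (1) equals $1+\frac32(R-1)\in[\frac14,\frac74]$, so $\Gamma=4$ is valid.

Averaging over the coordinates outside $K$ gives
$$R_K=1+\tfrac12\cos^{d-|K|}(\omega/\sqrt d)\,\sin(\omega N_K).$$
Thus $|R_K-1|\le e^{-3}/2\le0.025$. It follows that $\Gamma_K\le1.04$ and $\Gamma_K^2\le1.1$.

If $1\le W\le\kappa$, then $|W/\mathbb E_Q[W]-1|\le\kappa-1$. Hence $\overline V(\pi;\Gamma_K^2)-V_Q\le0.05/\omega$. By (6), $V_P-V_Q\ge0.49/(4\omega)\ge0.12/\omega$. The difference is at least $0.07/\omega\ge\frac1{40}\sqrt{1-k/d}$. ∎

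### A.2 Proof of Theorem 1

A procedure with $m=\infty$ can simulate samples, so it suffices to treat this case.

*Part 1.* Let $b=\lfloor d/(2k)\rfloor\ge d/(4k)$, $\Delta=b/\sqrt d$, and $\psi=\sigma(N-\Delta/2)$. For a set $H$ of size $b$, let $P^H$ fix $X_i=1$ on $H$ and leave the other coordinates uniform. Its value $v$ does not depend on $H$.

For $\eta\in(0,1)$, the target $(1-\eta)P^H+\eta Q$ has finite $\kappa$ and value $v_\eta=(1-\eta)v+\eta V_Q$. It agrees with $Q$ on the coordinates outside $H$.

Let $(K,\hat U)$ be the result of running a valid procedure on $Q$. With the same random seed, the run on the mixture is identical whenever $K\cap H=\emptyset$. Validity therefore gives
$$\Pr(\hat U<v_\eta,\ K\cap H=\emptyset)\le\delta .$$
A uniformly random $H$ misses any given $K$ with probability at least $1-kb/d\ge1/2$. Averaging over $H$ and letting $\eta\to0$ yields $\Pr(\hat U<v)\le2\delta\le1/2$. So the slack is at least $v-V_Q$.

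To bound this gap, draw $X$ from $Q$ and set its coordinates in $H$ to one. This increases $N$ by $\Delta-N_H\ge0$. With probability at least $1/4$, both $|N|\le2$ and $N_H\le0$. On that event, $\psi$ increases by at least
$$\sigma(N+\Delta/2)-\sigma(N-\Delta/2)\ge\sigma'(2.5)\min\{1,\Delta\}\ge0.07\min\{1,\Delta\}.$$
Thus $v-V_Q\ge\frac1{60}\min\{1,\Delta\}\ge\frac1{240}\min\{1,\sqrt d/k\}$.

*Part 2.* Here $\Delta\to\infty$, so Chebyshev's inequality gives $V_Q\to0$ and $v\to1$. If the marginals are given, let $P^H$ instead set all coordinates in $H$ to one common fair sign, and take $\psi=\min\{1,(|N|-\Delta/2)_+\}$. All one-dimensional marginals then agree with those of $Q$. The argument is otherwise unchanged.

*Part 3.* Use $b=d-k$ and choose $H$ disjoint from $K$. Again $\Delta\to\infty$. ∎

### A.3 Proof of Theorem 2

Let $j=\lceil\log m/\log(d/k)\rceil$. It suffices to show $\varepsilon^*\ge c/\sqrt j$. If $j>d/100$, then $1/\sqrt j\le10\min\{1,\sqrt d/k\}$ and Theorem 1 applies.

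Otherwise, put $\omega=5\sqrt j$, $t=\omega/\sqrt d\le1/2$, and $f=\sin(\omega N)$. The Fourier–Walsh coefficient of $e^{\mathrm i\omega N}$ at a set $I$ is $(\mathrm i\sin t)^{|I|}(\cos t)^{d-|I|}$. Let $B\sim\mathrm{Bin}(d,\sin^2t)$. Since $\sin^2t\ge0.9t^2$, the part of $f$ of degree at most $j$ satisfies
$$\|f^{\le j}\|_2^2\le\Pr(B\le j)\le e^j\,\mathbb E[e^{-B}]\le\exp(j-0.63\,d\sin^2t)\le e^{-12j}.$$

Every polynomial $F$ of degree at most $j$ on the cube satisfies $\|F\|_2\le e^j\|F\|_1$ [17, Theorem 9.22]. Hence $|\mathbb E_Q[fF]|\le e^{-5j}\|F\|_1$. By the Hahn–Banach theorem, there is a function $f^*$ with $\|f^*\|_\infty\le e^{-5j}\le0.01$ and the same coefficients as $f$ up to degree $j$. Averaging over permutations of the coordinates makes $f^*$ symmetric.

Set $R=1+(f-f^*)/3$ and $\psi=\frac12+f/(2\omega)$. Then $\mathbb E_Q[R]=1$ and $|R-1|\le0.34$. By (6),
$$V_P-V_Q=\frac{\mathbb E_Q[(f-f^*)f]}{6\omega}\ge\frac{0.48}{6\omega}\ge\frac1{70\sqrt j}.$$

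The function $R-1$ is symmetric and has no coefficients of degree at most $j$. A set $K$ of size $k$ contains at most a fraction $(k/d)^r$ of all sets of size $r$. Parseval's identity therefore gives
$$\chi^2(P_K\,\|\,Q_K)\le0.34^2\,(k/d)^{j+1}\le0.06/m .$$
By Pinsker's inequality, the laws of the two $m\times k$ data tables are within total variation distance $\sqrt{0.03}<1/4$.

Adaptivity does not help. Under both laws, the unread columns are exchangeable given the columns already read. The columns read therefore have the law of the first $k$ columns, whatever the random seed. Validity under $P$ now implies $\hat U\ge V_P$ with probability at least $1/2$ under $Q$. ∎

### A.4 Proof of Lemma 1

For a real function $\phi$, let $M_I(\phi)=\|\mathbb E_P[\phi(X)\bigotimes_{i\in I}\Phi_i(X_i)]\|$. Write $\Lambda=\Lambda_{r,q}$. By duality,
$$\Lambda(K)=\sup_{\|\phi\|_{L^{q'}(P)}\le1}\ \sum_{I\subseteq K,\,|I|\le r}M_I(\phi)^2. \tag{7}$$
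So $\Lambda\ge1$, and $\Lambda$ is increasing in $K$. For $i\notin I$,
$$M_{I\cup\{i\}}(\phi)^2=\int_{-1}^1M_I\big(\phi\cdot\Phi_i(X_i)(t)\big)^2\,\frac{\mathrm dt}2 .$$
Since $|\Phi_i(X_i)(t)|\le1$, multiplying by it does not increase the norm of $\phi$. In the sum for $K\cup\{i\}$, the sets containing $i$ thus contribute at most $\Lambda(K)$. Hence
$$\Lambda(K)\le\Lambda(K\cup\{i\})\le2\Lambda(K).$$

We now use stochastic domination, in the spirit of [10]. Define a random set $K''$ by $\Pr(K''=I)=\Pr(K'=I)\Lambda(I)/\overline\Lambda$. Given $K''\setminus\{i\}=I$, the probability that $i\in K''$ is
$$\frac{(\rho_i/2)\Lambda(I\cup\{i\})}{(\rho_i/2)\Lambda(I\cup\{i\})+(1-\rho_i/2)\Lambda(I)}\le\rho_i .$$
Revealing the coordinates one at a time, we can therefore couple the sets so that $K''\subseteq K$. It follows that
$$\mathbb E[1/\Lambda(K)]\le\mathbb E[1/\Lambda(K'')]=1/\overline\Lambda .$$
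Markov's inequality gives (4).

For (5), we use Rio's inequality [18]: if $q\ge2$ and $\mathbb E[D\mid F_0]=0$, then
$$\|F_0+D\|_q^2\le\|F_0\|_q^2+(q-1)\|D\|_q^2. \tag{8}$$
We claim that every $F=\sum_{I\subseteq K}\langle f_I,\bigotimes_{i\in I}\Phi_i(X_i)\rangle$ satisfies
$$\|F\|_{L^q(Q)}^2\le\sum_I(q-1)^{|I|}\|f_I\|^2 .$$
This is the usual induction for hypercontractivity, here on $|K|$. Write $F=F_0+\langle F_1,\Phi_i(X_i)\rangle$, where $F_0$ and $F_1$ do not involve $X_i$. Since $Q$ is a product measure, the second term has conditional mean zero. Its absolute value is at most $\|F_1\|$.

Let $F_{1,a}$ be the coordinates of $F_1$ in an orthonormal basis. By (8) and Minkowski's inequality in $L^{q/2}$,
$$\|F\|_q^2\le\|F_0\|_q^2+(q-1)\sum_a\|F_{1,a}\|_q^2 .$$
The induction hypothesis, applied to each term, proves the claim. Finally, $\mathbb E_P|F|^q\le u_K\mathbb E_Q|F|^q$ gives (5). ∎

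### A.5 Proof of Lemma 2

For $\rho_i<1$, let $b_i(s,x_i)=1-c_i(s)e^{-\langle s,w_i\rangle x_i}$. On the polydisc $\|s\|_\infty\le\lambda$ we have $|\langle s,w_i\rangle|\le\rho_i/8$. The denominator of $c_i$ thus has modulus at least $2-e^{1/8}$. So $b_i$ is analytic in $s$ there, and
$$|\partial_{x}b_i|\le\frac{\rho_i}8\cdot\frac{e^{1/8}}{2-e^{1/8}}\le\frac{\rho_i}4 .$$
Since $\mathbb E_Q[b_i(s,X_i)]=0$, we have
$$b_i(s,x_i)=\int_{-1}^1 2\,\partial_xb_i(s,t)\,\Phi_i(x_i)(t)\,\frac{\mathrm dt}2 .$$
The Cauchy–Schwarz inequality then gives $|\mathbb E_P[\phi\prod_{i\in I}b_i]|\le M_I(\phi)\prod_{i\in I}(\rho_i/2)$.

Let $B_{I,\alpha}(x)$ be the coefficient of $s^\alpha$ in $\prod_{i\in I}b_i(s,x_i)$. It vanishes for $|\alpha|<|I|$, because $b_i(0,x_i)=0$. Cauchy's estimate on the polydisc gives
$$|\mathbb E_P[\phi B_{I,\alpha}]|\le\lambda^{-|\alpha|}M_I(\phi)\prod_{i\in I}(\rho_i/2). \tag{9}$$

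For $I\subseteq\{i:\rho_i<1\}$, put $\chi_I=\prod_{i\in I}(\xi_i/\rho_i-1)$. These variables are orthogonal, and $\mathbb E[\chi_I^2]\le\prod_{i\in I}\rho_i^{-1}$. The $i$th factor of $G_K$ equals $e^{\langle s,w_i\rangle x_i}(1+(\xi_i/\rho_i-1)b_i)$, so
$$G_K(s,X)=e^{\langle s,Z\rangle}\sum_I\chi_I\prod_{i\in I}b_i(s,X_i).$$
By Taylor's formula, the substitution that defines $g_K$ maps $s^\alpha e^{\langle s,Z\rangle}$ to $\phi_\alpha=\partial^\alpha g(Z)$. All series converge absolutely and uniformly in $X$, since $g$ is admissible. Thus
$$\mathbb E_P[g_K]-\mathbb E_P[g(Z)]=\sum_{\alpha\ne0}\ \sum_{1\le|I|\le|\alpha|}\chi_I\,\mathbb E_P[\phi_\alpha B_{I,\alpha}].$$

Fix $\alpha$ with $|\alpha|=r$. By orthogonality and (9), the second moment of the inner sum is at most $\lambda^{-2r}$ times
$$\sum_{|I|\le r}M_I(\phi_\alpha)^2\prod_{i\in I}\frac{\rho_i}2=\mathbb E\sum_{I\subseteq K',\,|I|\le r}M_I(\phi_\alpha)^2\le\overline\Lambda_{r,q_r}\|\phi_\alpha\|^2_{L^{q_r'}(P)} .$$
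The last step is (7). There are at most $3^r$ such $\alpha$, and the triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 3

We first justify (3) from two classical facts [4]:

- For each $n\ge0$, there is a nonnegative trigonometric polynomial on the circle of degree at most $n$, with integral one and first absolute moment $O(1/(n+1))$ (the Jackson kernel).
- A univariate trigonometric polynomial $F$ with frequencies at most $A$ satisfies $\|F'\|_\infty\le A\|F\|_\infty$ (Bernstein's inequality).

Extend $h$ from $[-L,L]^3$ by reflection to a $4L$-periodic function, which is still 1-Lipschitz in each coordinate. Convolve each coordinate with the rescaled kernel of degree $\lfloor2LA/\pi\rfloor$. The result $g$ is within $C_0/A$ of $h$, and its first partial derivatives are bounded by one. Bernstein's inequality bounds the higher derivatives.

Now apply Lemma 2 with $A=\lambda/6$ and all $q_r=2$. The root mean square error is at most
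$$\overline\Lambda_{d,2}^{1/2}\sum_{r\ge1}(3/\lambda)^rA^{r-1}=\overline\Lambda_{d,2}^{1/2}/A .$$
By Chebyshev's inequality, $|\hat V-\mathbb E_P[g(Z)]|\le(2\overline\Lambda_{d,2}/\gamma)^{1/2}/A$ except with probability $\gamma/2$. By Lemma 1, $\overline\Lambda_{d,2}\le2\Lambda_{d,2}(K)/\gamma\le2u_K/\gamma$ except with probability $\gamma/2$. Outside these events,
$$|\hat V-V_P(\pi)|\le\frac{2\sqrt{u_K}}{\gamma A}+\frac{C_0}A .$$
The first claim follows from $1/A=96L/k$ and $u_K\ge1$.

For $k\ge4/\delta$, run Algorithm 1 with $\gamma=\delta/2$. It is valid, and $\Pr(|K|>k)\le\delta/2$. If $\kappa(P)\le\bar\kappa$, then $u_K\le\bar\kappa$, so $\hat U\le V_P(\pi)+C\sqrt d/k$ with probability at least $1-\delta$. By (2), the slack is at most $C\sqrt d/k$. For $k<4/\delta$, the output $\hat U=1$ suffices. Theorem 1 gives the matching lower bound. ∎

### A.7 Proof of Theorem 4

Let $\gamma=\delta/5$. Let $J$ be the largest even integer not exceeding $c\min\{k/\sqrt d,\ \log m/\log(k+1)\}$. If $J<2$, output $\hat U=1$. Otherwise, for small enough $c$,
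$$\frac2k\le\gamma,\qquad m\ge\frac{J(k+1)^{3J}}\gamma,\qquad 4\sqrt{\frac{2\bar\kappa}\gamma}\sum_{r\ge1}\Big(\frac{3J}{2\lambda}\Big)^r\le\sqrt\gamma. \tag{10}$$
The last inequality uses $\lambda\ge k/(48\sqrt d)$. We construct a valid procedure with slack $C/\sqrt J$.

*Step 1: A polynomial upper bound.* Take $g$ from (3) with $A=\sqrt J/(6e)$. Let $g_0$ be its Taylor polynomial of degree $J-1$ at $\mathbb E_Q[Z]$. Write $y=z-\mathbb E_Q[Z]$ and $\tau=\|y\|_J/(2\sqrt J)$, where $\|\cdot\|_J$ is the $\ell_J$ norm on $\mathbb R^3$. Then $\tau^J$ is a polynomial, and $A\|y\|_1\le J\tau/e$.

For $|\alpha|=r\le J$, Taylor's theorem and $J^{J-r}/(J-r)!\le e^J$ give
$$|\partial^\alpha(g-g_0)|\le\frac{A^{J-1}\|y\|_1^{J-r}}{(J-r)!}\le e^rA^{r-1}\tau^{J-r}.$$
Also $|\partial^\alpha\tau^J|\le(\sqrt J/2)^r\tau^{J-r}$. Hence the polynomial $\tilde g=g_0+2\tau^J/A$ of degree $J$ satisfies
$$g+\tau^J/A\le\tilde g\le g+3\tau^J/A, \tag{11}$$
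$$|\partial^\alpha\tilde g|\le\frac4A\Big(\frac{\sqrt J}2\Big)^r\max\{1,\tau\}^{J-r}\qquad(1\le r\le J). \tag{12}$$

*Step 2: The procedure.* For $1\le r\le J$, let $q_r$ be the smallest even integer with $q_r\ge J/r$. Then $q_r\le J$, $rq_r\le3J$, and $(J-r)q_r'\le J$.

Let $\hat P$ be the empirical law of the $m$ full covariate vectors. The procedure sees only $\hat P_K$. From now on, $\Lambda$ and $\overline\Lambda$ refer to $\hat P$. The procedure checks that
$$|K|\le k\quad\text{and}\quad\Lambda_{r,q_r}(K)\le2\bar\kappa J^r\ \text{ for }1\le r\le J .$$
If the check fails, it outputs $1$. If it passes, it outputs
$$\hat U=\mathbb E_{\hat P}[\tilde g_K]+(1+C_0)/A+(\gamma m)^{-1/2}.$$

*Step 3: Validity.* Condition on $\hat P$ and put $D=\mathbb E_{\hat P}[\tau^J]$. Let $\mathcal E$ be the event that the check passes and
$$\big|\mathbb E_{\hat P}[\tilde g_K]-\mathbb E_{\hat P}[\tilde g(Z)]\big|>(1+D)/A .$$
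If $\overline\Lambda_{r,q_r}>2\bar\kappa J^r/\gamma$ for some $r\le J$, then by (4) the check passes with probability at most $\gamma$.

Otherwise, note that $\|\max\{1,\tau\}^{J-r}\|_{L^{q_r'}(\hat P)}\le1+D$. Lemma 2, (12) and (10) then bound the root mean square error by $\sqrt\gamma(1+D)/A$, and Chebyshev's inequality applies. In both cases, $\Pr(\mathcal E)\le\gamma$.

If the check passes and $\mathcal E$ does not occur, (11) gives
$$-\frac1A\le\mathbb E_{\hat P}[\tilde g_K]-\mathbb E_{\hat P}[g(Z)]\le\frac{1+4D}A. \tag{13}$$
The unknown quantity $D$ has cancelled on the left. Moreover, $|\mathbb E_{\hat P}[\psi]-V_P(\pi)|\le(\gamma m)^{-1/2}$ except with probability $\gamma$. Together with (3), this proves validity.

*Step 4: Slack.* Suppose that $\kappa(P)\le\bar\kappa$. By repeated use of (8), each coordinate of $Z-\mathbb E_Q[Z]$ has $L^J(Q)$ norm at most $2\sqrt J$. Hence $\mathbb E[D]\le3\bar\kappa$, and $D\le3\bar\kappa/\gamma$ except with probability $\gamma$.

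By (10), $|K|\le k$ except with probability $\gamma$. Fix such a $K$. Since $\|\Psi_{K,r}\|^2\le(k+1)^r$,
$$\mathbb E\,\big\|(\mathbb E_{\hat P}-\mathbb E_P)[\Psi_{K,r}^{\otimes q_r}]\big\|^2\le(k+1)^{3J}/m\le\gamma/J .$$
Except with probability $\gamma$, all $J$ of these norms are at most one. As $q_r$ is even, (5) for the law $P$ then gives
$$\Lambda_{r,q_r}(K)^{q_r/2}=\sup_{\|f\|\le1}\big\langle f^{\otimes q_r},\mathbb E_{\hat P}[\Psi_{K,r}^{\otimes q_r}]\big\rangle\le\bar\kappa J^{rq_r/2}+1\le2\bar\kappa J^{rq_r/2},$$
so the check passes.

Steps 3 and 4 exclude five events of probability at most $\gamma$ each. Outside them, (13) yields $\hat U\le V_P(\pi)+C/\sqrt J$. By (2), this proves the upper bound. The remaining claims follow from Theorems 1 and 2, since $\log(d/k)\ge0.1\log d$ for $k\le d^{0.9}$. ∎

### A.8 Proof of Corollary 1

Let $\kappa_j=(1+\varepsilon)^j$ for $0\le j\le j_1$, where $j_1$ is the first index with $\kappa_{j_1}\ge\bar\kappa$. Let $\pi_j$ minimize $\overline V(\cdot\,;\kappa_j)$ over $\Pi$ up to $\varepsilon$.

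Start from $a=-1$ and $b=j_1+1$. While $b-a>1$, take $j=\lfloor(a+b)/2\rfloor$ and run Algorithm 1 on $\pi_j$ with a fresh set $K$. If its output satisfies $\hat U_j\le\overline V(\pi_j;\kappa_j)+\varepsilon$, set $b=j$. Otherwise set $a=j$. At the end, return the evaluated policy with the smallest $\hat U_j$.

There are at most $n=\lceil\log_2(j_1+2)\rceil\le C\log(1/\varepsilon)$ rounds. Give each round the error level $\delta/(2n)$ and a budget of $Cn\sqrt d/\varepsilon$ covariates. Validity follows from Theorem 3 and a union bound.

Now let $\kappa(P)\le\bar\kappa$, and let $j^*$ be the first index with $\kappa_{j^*}\ge\kappa(P)$. For large enough $C$, with probability at least $1-\delta$, every round stays within its budget and has $\hat U_j\le V_P(\pi_j)+\varepsilon$. By (2), every evaluated $j\ge j^*$ then sets $b=j$. So $a<j^*$ throughout. The final $b=a+1$ is at most $j^*$ and has been evaluated, which gives
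$$\hat U\le\inf_{\pi\in\Pi}\overline V\big(\pi;(1+\varepsilon)\kappa(P)\big)+2\varepsilon .$$
Replacing a weight $W$ by $\min\{W,\kappa\}$ shows that $\overline V(\pi;(1+\varepsilon)\kappa)\le(1+\varepsilon)\overline V(\pi;\kappa)$. Since $\overline V\le1$, the claim follows. ∎
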